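# Optimal Local Refinement in Private Federated Latent Diffusion: Sharp Limits for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated latent diffusion (PF-LDM), a server learns the distribution of privatized latents, and a client turns one server draw into one clean sample. We determine how much this design can gain when the client's refinement may be any locally trained Markov kernel and all clients share a Gaussian mixture distribution. For one Gaussian, the unclipped diffusion channel and a maximum-likelihood server, we find the minimax KL risk exactly, at every sample size and dimension. Up to an explicit number of clients, one draw is as useful as the server's whole dataset. Beyond that number the gain saturates. For $K$ distinct components in $\mathbb R^d$, any release channel and an efficient server, we express the local asymptotic minimax risk as a weak optimal transport problem between clean and privatized Fisher scores. We then optimize over all Gaussian releases whose clipping radius is $R$ noise standard deviations. With a perfect server and $d\to\infty$, the best refinement saves the estimation cost of $(2+o(1))R\sqrt d$ parameters for one Gaussian. For the most favorable well-separated mixtures it saves $\sqrt d\,e^{(1+o(1))R\sqrt{2\log K}}$ as $K$ then grows, and we identify the leading constant. PF-LDM's stochastic sampler saves only a bounded number.

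## 1 Introduction

Patel et al. (2026) proposed dividing a diffusion sampler between a server and a client. The server trains on clipped, noised records. The client trains on its own clean records and finishes each sample that the server starts. Anonymous (2027) carried this design to latent space under the name PF-LDM. For a mixture of $K$ Gaussians in $\mathbb R^d$ with separated means of norm at most $B$ and a warm start, their Theorem 4.2 bounds the KL error by

$$
\widetilde O\left[K^4d^5\left(\frac{B^8}{N(1+\sigma^2)}+\frac{B^{10}\sigma^2}{n(1+\sigma^2)}\right)\right].
$$

Here the client holds $n$ of the $N$ records, and $\sigma^2$ is the variance of the privacy noise.

The second term remains when $N\to\infty$. It could come from the analysis, from the stochastic reverse sampler, or from passing only one server draw to the client. Lower bounds for learning from clean and noisy data (Daras et al., 2024) cannot decide this, since they allow the learner to read all the noisy data. This leaves the following question: *what is the best way to refine one server draw, and how much does it gain?*

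**Our contributions.** We give matching lower bounds and constructions for clients with a common distribution.

- **An Exactly Minimax Refinement.** For one Gaussian, the unclipped channel and a maximum-likelihood server, an affine refinement is minimax among all kernels (Theorem 4.1). It loses nothing when $N/n\le1+\sqrt{1+\sigma^2}$. For larger ratios and large $n$, it is deterministic and has an unavoidable error floor.
- **A Transport Formula for Mixtures.** For distinct means, any release channel and an efficient server, we determine the local asymptotic minimax constant (Theorem 4.2). One draw loses nothing asymptotically exactly when two score distributions are in convex order.
- **The Best Representation.** We find the largest gain over all bounded Gaussian releases as $d\to\infty$, for one Gaussian and, with a perfect server, for many well-separated components (Theorem 4.3). Changing the sampler increases PF-LDM's gain by a factor of order at least $\sqrt d$. In these regimes, no refinement or release removes more than a vanishing fraction of the non-collaborative error.

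## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\nu(f)$ for $\int f\,d\nu$, and $\|\nu\|_1$ for the total variation norm of a signed measure.

**Problem Setup.** The latents $X_1,\dots,X_N$ are independent with law

$$
q_\theta=\frac1K\sum_{j=1}^K\mathcal N(\mu_j,I_d),\qquad \theta=(\mu_1,\dots,\mu_K)\in\mathbb R^D,\quad D=Kd .
$$

A channel $Q$ with Euclidean output turns each $X_i$ into a release $Y_i$ with law $r_\theta=q_\theta Q$. The server fits a distribution $g$ to these releases. The client knows $\mathcal H=(X_i,Y_i)_{i\le n}$, where $n<N$. Any independent training seed is included in $\mathcal H$. The ratio $M=N/n$ is the number of clients when all have equal size.

**Definition 2.1 (Refinement).** A refinement is a Markov kernel $T(dx\mid y)$ chosen as a function of $\mathcal H$. Its risk is $\mathbb E_\theta\,\mathrm{KL}(q_\theta\|gT)$.

This covers every locally trained denoiser, sampler and schedule of clipping flags.

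**Release Channels.** Put $A=\bar\alpha_{t_0}=1/(1+\sigma^2)$ and $a=\sqrt A$, and let $G$ be standard Gaussian. The utility proof of Anonymous (2027) uses the *unclipped channel* $Y=aX+\sqrt{1-A}\,G$. Their privacy proof applies to any *release of radius $R$*,

$$
Y=\psi(X)+G,\qquad \sup_x|\psi(x)|\le R,
$$

in any output dimension. It gives $(2R^2+R\sqrt{8\log(1/\delta)},\delta)$-local differential privacy. Up to rescaling, PF-LDM uses $\psi=\mathrm{CLIP}(\cdot,C_z)/\sigma$, where CLIP projects onto the ball of radius $C_z$. Thus $R=C_z/\sigma$.

**Scores.** Fix a reference parameter with distinct means. Its Fisher information is nonsingular, because derivatives of Gaussian densities with distinct centers are linearly independent. For the asymptotic results, choose affine coordinates in which this parameter is $0$ and its Fisher information is $I_D$. Define

$$
S(x)=\nabla_\theta\log q_\theta(x)\big|_{\theta=0},\qquad
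\widetilde S(y)=\mathbb E_0[S(X)\mid Y=y],\qquad
J=\mathbb E_0\widetilde S\widetilde S^\top .
$$

**Assumption 2.2 (Efficient server).** As $n\to\infty$, the fraction $1-n/N$ tends to $\beta\in(0,1]$. If $\beta<1$, then $J$ is invertible and we set $\zeta=J^{-1}N^{-1}\sum_{i\le N}(\widetilde S(Y_i)-\mathbb E_\theta\widetilde S)$. If $\beta=1$, we set $\zeta=0$. Along every sequence $\theta=\theta_n\to0$,

$$
n\,\mathbb E_\theta\big\|g-r_\theta-\langle\zeta,\widetilde S\rangle r_0\big\|_1^2\to0 .
$$

For $\beta<1$, this is the usual expansion of an efficient plug-in estimator. For $\beta=1$, it holds whenever the server's expected KL error is $o(1/n)$ uniformly near $0$. In particular, it holds for the *perfect server* $g=r_\theta$.

Appendix A discusses related work and the origins of our techniques.

## 3 Methodology

PF-LDM's stochastic sampler reverses the joint law of a latent and its release. Under strong privacy these are nearly independent, so the output barely responds to the server. A sampler only needs the correct output distribution, however. It may use any coupling of the noisy and clean laws.

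**Affine Refinement.** Take $K=1$, the unclipped channel and $\beta=1-n/N$. With $\tau=1/n$, define

$$
\begin{gathered}
\rho=\beta a\tau,\qquad \omega=\beta^2A\tau+\beta/N,\qquad c_0=\rho/\omega,\\
c_1=\tfrac12\Big(\sqrt{\rho^2+4(1+\tau)}-\rho\Big),\qquad c=\min\{c_0,c_1\},\qquad v=1+\tau-c\rho .
\end{gathered}\tag{1}
$$

Since $c_1(c_1+\rho)=1+\tau$, we have $v\ge c^2$, with equality when $c=c_1$.

> **Algorithm 1** Minimax refinement for one Gaussian
>
> **input** Local data $\mathcal H$ and a server draw $y$
> 1. Set $\bar X=n^{-1}\sum_{i\le n}X_i$.
> 2. Predict the server's mean by $y_0=N^{-1}\sum_{i\le n}Y_i+\beta a\bar X$.
> 3. Draw $\xi\sim\mathcal N(0,I_d)$.
>
> **output** $\bar X+c(y-y_0)+\sqrt{v-c^2}\,\xi$

The stochastic sampler multiplies $y$ by $a\approx1/\sigma$. Algorithm 1 raises this coefficient as the server improves, until no fresh noise is left to remove. For large $n$ and $M$, it approaches the probability-flow map underlying DDIM (Song et al., 2021).

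**Refinement from a Coupling.** For general $K$, a coupling $\pi$ of $q_0$ and $r_0$ has the *response*

$$
V_\pi(x)=\mathbb E_\pi[\widetilde S(Y)\mid X=x].
$$

Moving the server's parameter by $h$ multiplies the output density of $\pi(dx\mid y)$ by approximately $1+\langle h,V_\pi\rangle$. Let $\mathcal V$ be the set of all responses. It is convex and contains $0$, and every $V\in\mathcal V$ satisfies $\mathbb E VV^\top\preceq J$. Our refinement chooses a response and recenters its coupling at the client's estimate, as in (7).

## 4 Main Results

### 4.1 Exact Risk for One Gaussian

**Theorem 4.1 (Finite-sample minimax risk).** *Let $K=1$, use the unclipped channel, and let $g=\mathcal N(\bar Y,I_d)$, where $\bar Y$ is the mean of all $N$ releases. For all $d\ge1$, $N>n\ge1$ and $A\in(0,1)$,*

$$
\inf_T\sup_{\mu\in\mathbb R^d}\mathbb E_\mu\,\mathrm{KL}(q_\mu\|gT)=\frac d2\left[\log v-\frac{c(\rho-c\omega)}v\right].\tag{2}
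$$

*Algorithm 1 attains this value.*

*Put $n_{\rm eff}=n+A(N-n)$. The minimax risk of a client who reads all the releases is $\frac d2\log(1+1/n_{\rm eff})$. It equals (2) if and only if $(aN/n_{\rm eff})^2\le1+1/n_{\rm eff}$.*

The last condition holds for every $n$ when $M\le1+1/a$. For a fixed larger $M$, it fails once $n$ is large. Letting $n\to\infty$ in (2) gives

$$
\frac{2n}{d}\times\text{minimax risk}\longrightarrow
\begin{cases}
\big(1+A(M-1)\big)^{-1},&M\le1+1/a,\\
(1-\beta a)^2+\beta(1-\beta),&M\ge1+1/a.
\end{cases}\tag{3}
$$

With local model $\mathcal N(\bar X,I_d)$, PF-LDM's sampler outputs $\mathcal N(a\bar Y+(1-A)\bar X,I_d)$. Its risk on the same scale is

$$
(1-A)^2+A(3-2A)/M.\tag{4}
$$

So its floor $(1-A)^2$ can be lowered to $(1-\sqrt A)^2$, and no further.

### 4.2 Exact Asymptotic Risk for Mixtures

Set $\Omega=\beta(1-\beta)J^{-1}$, with $\Omega=0$ when $\beta=1$. With expectations under $q_0$, define

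$$
F(V)=\mathbb E|S-\beta V|^2+\mathbb E\langle V,\Omega V\rangle,\qquad
\Lambda_\beta=\inf_{V\in\mathcal V}F(V).
$$

The first term of $F$ is the local error left uncorrected. The second is the server error passed on to the output.

**Theorem 4.2 (Transport formula).** *Fix $K$, $d$, a reference parameter with distinct means, and any channel $Q$. Under Assumption 2.2,*

$$
\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \inf_T\sup_{|\theta|\le\delta}2n\,\mathbb E_\theta\,\mathrm{KL}(q_\theta\|gT)=\Lambda_\beta .
$$

*The same holds with $\limsup$ in place of $\liminf$.*

The refinement may know the reference parameter, which serves as a warm start. An uninformative channel with $\beta=1$ gives the non-collaborative constant $D$. We therefore call $D-\Lambda_\beta$ the *saving*. It counts the parameters whose estimation cost is removed by collaboration.

For $\beta<1$, put $M=1/(1-\beta)$ and $V^\circ=MJ(I_D+(M-1)J)^{-1}S$. Completing the square gives

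$$
\Lambda_\beta=\operatorname{tr}\big(I_D+(M-1)J\big)^{-1}
+\inf_{V\in\mathcal V}\mathbb E\big|(\beta^2I_D+\Omega)^{1/2}(V-V^\circ)\big|^2 .
$$

The trace is the inverse-information constant for a client who reads all the releases. The other term is a barycentric weak transport cost (Gozlan et al., 2017), and it is the exact price of using one draw.

This price is zero if and only if $V^\circ$ is below $\widetilde S$ in convex order. Necessity follows from Jensen's inequality and passage to the $L^2$ limit. Sufficiency follows from the theorem of Strassen (1965) that two integrable laws in convex order admit a martingale coupling.

### 4.3 The Best Release and Representation

**Theorem 4.3 (Largest saving at fixed privacy).** *Fix $R>0$.*

*(a) Let $K=1$, fix $w\in(0,\infty]$, and set $M=w\sqrt d/R$ and $\beta=1-1/M$. As $d\to\infty$, the supremum of the saving over releases of radius $R$, with $J$ invertible if $w<\infty$, is*

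$$
(1+o(1))\,R\sqrt d\times\begin{cases}w,&w\le1,\\2-1/w,&w\ge1.\end{cases}
$$

*(b) Let $\beta=1$. Let $\Gamma(K,d)$ be the supremum of the saving over releases of radius $R$ and means with $\min_{i\ne j}|\mu_i-\mu_j|^2\ge32\log d$. As $K\to\infty$, both $\liminf_{d\to\infty}\Gamma(K,d)/\sqrt d$ and $\limsup_{d\to\infty}\Gamma(K,d)/\sqrt d$ equal*

$$
(2+o(1))\left(\frac{R}{e\sqrt{2\log K}}\right)^{1/2}\exp\Big(R\sqrt{2\log K}-\frac{R^2}2\Big).
$$

*PF-LDM's own release attains both asymptotics. In (a), take $\mu=0$ and $C_z^2=d$. In (b), take orthogonal means with $|\mu_j|^2=(R\sqrt{2\log K}-1)d$ and $C_z^2=|\mu_j|^2+d$.*

Part (a) shows that the transition in Theorem 4.1 persists for private releases. Part (b) quantifies the observation of Anonymous (2027) that discriminative latents help. In the extremal example, the ratio of between-component to within-component energy is about $R\sqrt{2\log K}$. Its coupling selects the most likely component and preserves the direction of the remaining coordinates.

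For comparison, consider the stochastic sampler with a perfect server and local model $q_{\hat\theta}$. Its output $p$ satisfies

$$
\mathrm{KL}(q_\theta\|q_{\hat\theta})-\mathrm{KL}(q_\theta\|p)
=\mathbb E_{X\sim q_\theta}\log\int\frac{dr_\theta}{dr_{\hat\theta}}\,dQ(\cdot\mid X)
\le\chi^2(r_\theta\|r_{\hat\theta}),
$$

by Jensen's inequality. For the efficient $\hat\theta$ of Appendix C, $2n$ times the expected right side tends to $2\operatorname{tr}J$. By (9) below, this is at most $2e^{4R^2}$ for every $K$ and $d$.

## 5 Numerical Illustration

The U-Net experiments of Anonymous (2027) use $C_z=35$, $\epsilon\approx9.98$ and $\delta=10^{-5}$. These correspond to $R\approx0.88$ and $A\approx1/1586$, so the transition occurs at $M\approx41$. Table 1 evaluates (3) and (4) at this noise level. The ratio $M=101$ is that of their minority groups. These are values for the single-Gaussian model and do not predict FID.

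**Table 1:** Percentage of the non-collaborative KL risk removed, as $n\to\infty$.

| $M$ | 2 | 10 | 40 | 101 | $\infty$ |
|---|---|---|---|---|---|
| Stochastic sampler | 0.03 | 0.11 | 0.12 | 0.12 | 0.13 |
| Best refinement | 0.06 | 0.56 | 2.40 | 3.93 | 4.96 |
| Access to all releases | 0.06 | 0.56 | 2.40 | 5.93 | 100 |

## 6 Discussion

In the models studied here, a different local sampler multiplies the benefit of PF-LDM by an unbounded factor at no privacy cost. The floor that remains comes from using one server draw with a locally trained kernel. A client who trains on many server draws falls outside our lower bounds.

Theorems 4.2 and 4.3 take $n\to\infty$ before $d$ and $K$, so they do not replace finite-sample guarantees for mixtures. We also assume a common client distribution. Sharp results for small samples from mixtures, and for heterogeneous clients, remain open.

## References

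J. Aitchison. Goodness of prediction fit. *Biometrika*, 62, 1975.

Anonymous. Privacy-preserving personalized federated latent diffusion models. Submission to ICLR, 2027.

B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.

L. P. Barnes and A. Özgür. Fisher information and mutual information constraints. *ISIT*, 2021.

E. Beyler and F. Bach. Optimal denoising in score-based generative models: The role of data regularity. arXiv:2503.12966, 2025.

G. Daras, Y. Cherapanamjeri, and C. Daskalakis. How much is a noisy image worth? Data scaling laws for ambient diffusion. arXiv:2411.02780, 2024.

N. García Trillos and B. Sen. A new perspective on denoising based on optimal transport. arXiv:2312.08135, 2023.

B. Ghazi, X. Hu, R. Kumar, and P. Manurangsi. On differentially private sampling from Gaussian and product distributions. *NeurIPS*, 2023.

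R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 66, 2020.

N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*, 273, 2017.

F. Liang and A. Barron. Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Trans. Inf. Theory*, 50, 2004.

T. Liang. Distributional shrinkage I: Universal denoiser beyond Tweedie's formula. arXiv:2511.09500, 2025.

B. G. Lindsay. The geometry of mixture likelihoods: A general theory. *Ann. Statist.*, 11, 1983.

K. K. Patel, B. Jiang, A. F. M. Kabir, W. Zhang, D. Zou, and L. Wang. Personalized federated training of diffusion models with privacy guarantees. *CVPR*, 2026.

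*Personalized federated diffusion for client-specific distribution estimation.* arXiv:2612.30119, 2026.

J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021.

V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36, 1965.

E. Torgersen. Local comparison of experiments. Statistical Research Report, University of Oslo, 1972.

## A Related Works

**Federated and Ambient Diffusion.** The closest result is Theorem 4.2 of Anonymous (2027), an upper bound for one refinement. The preprint arXiv:2612.30119 gives sufficient conditions for collaboration to help, by comparing upper bounds. Daras et al. (2024) prove minimax rates for mixtures when clean and noisy samples are all available. We know of no earlier minimax result over refinements of a single server draw.

**Transport Denoisers.** It is known that transport maps can recover a distribution better than posterior means do (García Trillos & Sen, 2023; Beyler & Bach, 2025; Liang, 2025). In our problem every coupling is exact when the model is known. Couplings differ in how well they correct estimation error, which is why the transport cost involves parameter scores.

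**Comparison of Experiments.** The role of score distributions and convex order in local simulation goes back to Torgersen (1972). Theorem 4.2 gives a KL minimax constant when both the kernel and its input distribution are learned. Gaps of order $\sqrt d$ between sampling and learning also occur in sample amplification (Axelrod et al., 2022) and private sampling (Ghazi et al., 2023).

**Techniques.** The full-information risk in Theorem 4.1 is classical (Aitchison, 1975; Liang & Barron, 2004). The certificate in Appendix B adapts the gradient condition for mixture likelihoods (Lindsay, 1983). Appendix C uses the integration by parts behind the van Trees inequality (Gill & Levit, 1995). The bound on Fisher information by mutual information in Appendix D is due to Barnes & Özgür (2021).

## B Proof of Theorem 4.1

**Step 1: Risk of Algorithm 1.** Put $b=\mu-\bar X$ and $u=\bar Y-y_0$. Then $u$ equals $\beta ab$ plus independent Gaussian noise of covariance $(\beta/N)I_d$. Hence $(b,u)$ is centered Gaussian, with

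$$
\operatorname{Cov}b=\tau I_d,\qquad \operatorname{Cov}(b,u)=\rho I_d,\qquad \operatorname{Cov}u=\omega I_d.\tag{5}
$$

After translation by $\bar X$, the target is $\mathcal N(b,I_d)$ and the output is $p_u^*=\mathcal N(cu,vI_d)$. The risk is therefore

$$
\frac d2\left[\log v+\frac{1+\tau-2c\rho+c^2\omega}{v}-1\right],
$$

which equals (2).

**Step 2: Reduction to a certificate.** Give $\mu$ the prior $\mathcal N(0,\lambda^{-1}I_d)$ and condition on $\mathcal H$. Now let $b$ and $u$ be $\mu$ and $\bar Y$ minus their conditional means. They satisfy (5) with $\tau=1/(n+\lambda)$. Define the quantities in (1) using this $\tau$, and absorb both translations into $T$.

Let $\varphi$ be the standard Gaussian density and set

$$
\Phi(x,y)=\mathbb E\,\frac{\varphi(x-b)\varphi(y-u)}{p_u^*(x)} .
$$

Apply the variational inequality $\mathrm{KL}(q\|p)\ge q(\log f)-\log p(f)$ with $f=\varphi(\cdot-b)/p_u^*$. Together with Jensen's inequality, it bounds the conditional risk of any $T$ from below by

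$$
\mathbb E\,\mathrm{KL}\big(\mathcal N(b,I_d)\|p_u^*\big)-\log\iint\Phi(x,y)\,T(dx\mid y)\,dy .
$$

It suffices to show that $\int\sup_x\Phi(x,y)\,dy\le1$.

**Step 3: Verification.** Suppose $c=c_0$. Then $p_u^*(x)=\mathbb E[\varphi(x-b)\mid u]$. Thus $\Phi(x,y)=\mathbb E\varphi(y-u)$, which integrates to one.

Suppose $c=c_1\le c_0$. Then $p_u^*(x)=c^{-d}\varphi(x/c-u)$. Write $x=c(y+t)$, and let $\bar q$ be the density of $\mathcal N(0,(1+\tau)I_d)$. Under the weight $\varphi(x-b)/\bar q(x)$, the vector $u$ is Gaussian with mean $\rho x/(1+\tau)$ and covariance $(\omega-\rho^2/(1+\tau))I_d$. Hence

$$
\begin{aligned}
\Phi(x,y)&=c^d\,\mathbb E\big[\varphi(x-b)\,e^{\langle t,y-u\rangle+|t|^2/2}\big]\\
&=c^d\,\bar q(x+\rho t)\,e^{\langle t,y\rangle+(1+\omega)|t|^2/2}\\
&=c^d\,\bar q(cy)\,e^{-(\rho/c-\omega)|t|^2/2}.
\end{aligned}
$$

The last line uses $c(c+\rho)=1+\tau$. Since $c\le\rho/\omega$, we get $\Phi(x,y)\le c^d\bar q(cy)$, which integrates to one. Letting $\lambda\downarrow0$ proves (2).

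**Step 4: Access to all releases.** Given all the data, the posterior covariance of $\mu$ is $(n_{\rm eff}+\lambda)^{-1}I_d$. The Bayes risk is thus $\frac d2\log(1+1/(n_{\rm eff}+\lambda))$. The flat-prior predictive density attains its limit as $\lambda\downarrow0$ at every $\mu$.

For $\tau=1/n$, we have $c_0=aN/n_{\rm eff}$ and $\tau-\rho c_0=1/n_{\rm eff}$. So $c_0\le c_1$ exactly when $c_0^2\le1+1/n_{\rm eff}$, and then (2) equals $\frac d2\log(1+1/n_{\rm eff})$. Otherwise, minimizing the expression in Step 1 over $v$ shows that (2) is at least $\frac d2\log(1+1/n_{\rm eff}+\omega(c-c_0)^2)$, which is strictly larger. ∎

## C Proof of Theorem 4.2

**Regularity.** Near $\theta=0$, the ratio $q_\theta/q_0$, its reciprocal and its first three $\theta$-derivatives are bounded by $Ce^{C|x|}$. Taylor's theorem gives

$$
\begin{aligned}
\Big\|\frac{q_\theta-q_{\theta'}}{q_0}-\langle\theta-\theta',S\rangle\Big\|_{L^4(q_0)}&\le C(|\theta|+|\theta'|)\,|\theta-\theta'|,\\
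\big|2\mathrm{KL}(q_\theta\|q_{\theta'})-|\theta-\theta'|^2\big|&\le C(|\theta|+|\theta'|)\,|\theta-\theta'|^2 .
\end{aligned}\tag{6}
$$

Conditional expectation gives the first bound for $r_\theta$ and $\widetilde S$ as well. Under $\theta$, the moments of $S$, $\widetilde S$ and $\nabla\log q_\theta$ are locally bounded and continuous at $0$.

For $\beta<1$, define the noise contributed by the other clients as

$$
\eta=\frac{\sqrt n}{N}J^{-1}\sum_{i>n}\big(\widetilde S(Y_i)-\mathbb E_\theta\widetilde S\big).
$$

For $\beta=1$, set $\eta=0$. Given $\theta$, this vector is centered and independent of $\mathcal H$. It has bounded moments, and its covariance tends to $\Omega$ when $\theta\to0$ and $n\to\infty$.

A random $o(1)$ term below has norm tending to zero in $L^2$, unless stated otherwise. Measures carry the norm $\|\cdot\|_1$.

### Lower bound

**Step 1: A variational inequality.** For probability measures $q,p$ and every bounded $u$,

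$$
\mathrm{KL}(q\|p)\ge(q-p)(u)-\tfrac12q(u^2)-8\|u\|_\infty^3 .
$$

If $\|u\|_\infty\le1/2$, combine $\mathrm{KL}(q\|p)\ge q(\log(1+u))-p(u)$ with $\log(1+u)\ge u-u^2/2-|u|^3$. Otherwise the right side is negative.

**Step 2: A test function.** Fix $t>0$ and put $\theta=h/\sqrt n$. Give $h$ a compactly supported $C^1$ density $\varpi$ with Fisher information $tI_D$ and a finite third score moment. A rescaled product of densities proportional to $\cos^4$ on $[-\pi/2,\pi/2]$ has these properties. For every $\delta>0$, this prior is eventually supported in $|\theta|\le\delta$.

Define the negative posterior score

$$
\xi=-\nabla_h\log\Big(\varpi(h)\prod_{i\le n}q_{h/\sqrt n}(X_i)\Big).
$$

Integration by parts gives the exact identities $\mathbb E[\xi\mid\mathcal H]=0$ and $\mathbb E[h\xi^\top\mid\mathcal H]=I_D$. Also, $\mathbb E\xi\xi^\top\to(1+t)I_D$, and $\mathbb E|\xi|^3$ is bounded.

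Fix bounded functions $W,W':\mathbb R^d\to\mathbb R^D$ and set

$$
f(x)=\langle\xi,W(x)\rangle-\langle\eta,W'(x)\rangle .
$$

Then $\mathbb E[f(x)\mid\mathcal H]=0$. Step 1 with $u=f/\sqrt n$ gives, for any refinement,

$$
2n\,\mathbb E\,\mathrm{KL}(q_\theta\|gT)\ge2\sqrt n\,\mathbb E(q_\theta-gT)(f)-(1+t)q_0(|W|^2)-q_0(\langle W',\Omega W'\rangle)-o(1).
$$

**Step 3: The linear term.** By (6) and Assumption 2.2, uniformly over the support of $\varpi$,

$$
\begin{aligned}
\sqrt n(q_\theta-q_0)&=\langle h,S\rangle q_0+o(1),\\
\sqrt n(g-r_0)&=\langle z_{\mathcal H}+\beta h+\eta,\widetilde S\rangle r_0+o(1).
\end{aligned}
$$

Here $z_{\mathcal H}=\sqrt n\,N^{-1}J^{-1}\sum_{i\le n}\widetilde S(Y_i)$ for $\beta<1$, and $z_{\mathcal H}=0$ for $\beta=1$. The coefficient $\beta$ arises from $\sqrt n\,\mathbb E_\theta\widetilde S=Jh+o(1)$.

Both $T$ and $z_{\mathcal H}$ are functions of $\mathcal H$. Therefore $\sqrt n(q_0-r_0T)(f)$ and the term containing $z_{\mathcal H}$ have mean exactly zero. The identities in Step 2 leave

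$$
\sqrt n\,\mathbb E(q_\theta-gT)(f)=q_0(\langle W,S\rangle)-\mathbb E\iint\langle W''(x),\widetilde S(y)\rangle\,T(dx\mid y)\,r_0(dy)+o(1),
$$

where $W''=\beta W-\Omega W'$.

**Step 4: An accurate refinement is almost a coupling.** We may restrict to a subsequence on which $n$ times the Bayes risk is bounded. By Pinsker's inequality,

$$
\mathbb E\|r_0T-q_0\|_1\le\mathbb E\big[\|r_0-g\|_1+\|gT-q_\theta\|_1+\|q_\theta-q_0\|_1\big]\to0 .
$$

Glue $T(dx\mid y)r_0(dy)$ to a maximal coupling of $r_0T$ and $q_0$. This produces a coupling of $q_0$ and $r_0$. By Cauchy–Schwarz, it changes the double integral by at most $2\|W''\|_\infty(\|r_0T-q_0\|_1\operatorname{tr}J)^{1/2}$.

The limit inferior of $2n$ times the Bayes risk is thus at least

$$
2\mathbb E\langle W,S\rangle-(1+t)\mathbb E|W|^2-\mathbb E\langle W',\Omega W'\rangle-2\sup_{V\in\mathcal V}\mathbb E\langle\beta W-\Omega W',V\rangle ,
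$$

with expectations under $q_0$. Let $t\downarrow0$. Since $\mathcal V$ is bounded in $L^2(q_0)$, the bound extends by continuity to all $W,W'\in L^2(q_0)$.

**Step 5: Duality.** The strongly convex function $F$ has a minimizer $V^*$ on the closure of $\mathcal V$. Choose $W=S-\beta V^*$ and $W'=V^*$. First-order optimality says that

$$
\mathbb E\langle\beta W-\Omega W',V-V^*\rangle\le0\qquad(V\in\mathcal V).
$$

The supremum in Step 4 therefore equals its value at $V^*$. The bound becomes $\mathbb E|W|^2+\mathbb E\langle V^*,\Omega V^*\rangle=\Lambda_\beta$.

### Upper bound

**Step 6: Reduction to bounded couplings.** Given a coupling $\pi$, take finite partitions $\mathcal A$ and $\mathcal B$ of the two spaces. On each pair of cells $A',B'$, set

$$
k=\frac{\pi(A'\times B')}{q_0(A')\,r_0(B')},
$$

with $k=1$ if either cell is null. Then $k$ is the density of a coupling with respect to $q_0\otimes r_0$. Its response is $\mathbb E_\pi[\mathbb E[\widetilde S\mid\mathcal B]\mid\mathcal A]$, which converges to $V_\pi$ in $L^2$ along increasing generating partitions.

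Mixing in a small multiple of the independent coupling bounds $k$ away from zero. So it suffices to attain $F(V)$ when $k$ is bounded above and away from zero, and $V(x)=\int k(x,y)\widetilde S(y)\,r_0(dy)$.

**Step 7: Local estimates.** Fix a small $\delta_0>0$, and consider any sequence $\theta=\theta_n\to0$. Let $m(\theta)=\mathbb E_\theta S$ and $\bar S=n^{-1}\sum_{i\le n}S(X_i)$. Let $\hat\theta$ minimize $|m(\cdot)-\bar S|$ over the ball of radius $\delta_0$.

The derivative of $m$ at $0$ is $I_D$. Hence $|\hat\theta-\theta|\le4|\bar S-m(\theta)|$, and $m(\hat\theta)=\bar S$ with probability tending to one. It follows that $\Delta=\sqrt n(\theta-\hat\theta)$ has bounded moments and $\mathbb E\Delta\Delta^\top\to I_D$.

The client predicts the server by the signed measure $\hat r=r_{\hat\theta}+\langle\hat\zeta,\widetilde S\rangle r_0$. For $\beta<1$, the vector $\hat\zeta$ is the projection of

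$$
J^{-1}N^{-1}\sum_{i\le n}\big(\widetilde S(Y_i)-\mathbb E_{\hat\theta}\widetilde S\big)
$$

onto the ball of radius $\delta_0$. For $\beta=1$, set $\hat\zeta=0$. The moment bounds show that the projection changes $\sqrt n\hat\zeta$ by $o(1)$. By (6), $\sqrt n(\zeta-\hat\zeta)=\eta-(1-\beta)\Delta+o(1)$. Assumption 2.2 then gives

$$
\sqrt n(g-\hat r)=\langle\beta\Delta+\eta,\widetilde S\rangle r_0+o(1).
$$

**Step 8: The refinement.** Put $\bar k(x,y)=k(x,y)-\int k(x',y)\,q_{\hat\theta}(dx')$, and define

$$
T(dx\mid y)=\Big[1+\bar k(x,y)-\int\bar k(x,y')\,\hat r(dy')\Big]q_{\hat\theta}(dx).\tag{7}
$$

This measure has mass one. The bracket differs from $k$ by at most $C\delta_0\sup k$, so it is at least $\frac12\inf k$ for small $\delta_0$. Thus $T$ is a refinement.

Its output is $gT=(1+u)q_{\hat\theta}$, where $u(x)=\int\bar k(x,y)\,(g-\hat r)(dy)$ and $q_{\hat\theta}(u)=0$. By Step 7 and $q_0(V)=0$,

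$$
\sqrt n\,u=\langle\beta\Delta+\eta,V\rangle+o(1)\quad\text{in supremum norm}.
$$

In particular, $n\|u\|_\infty^2$ is uniformly integrable. Since $1+u$ is bounded away from zero,

$$
\mathrm{KL}(q_\theta\|gT)=\mathrm{KL}(q_\theta\|q_{\hat\theta})-(q_\theta-q_{\hat\theta})(u)+\tfrac12q_\theta(u^2)+O\big(\min\{\|u\|_\infty^2,\|u\|_\infty^3\}\big).
$$

Using (6) and the independence of $\Delta$ and $\eta$, we obtain

$$
2n\,\mathbb E\,\mathrm{KL}(q_\theta\|gT)=\mathbb E\,q_0\Big(\big(\langle\Delta,S-\beta V\rangle-\langle\eta,V\rangle\big)^2\Big)+o(1)\longrightarrow F(V).
$$

This holds along every sequence $\theta_n\to0$. A diagonal argument bounds the iterated limit superior in the theorem by $F(V)$. Taking the infimum over $k$ completes the proof. ∎

## D Proof of Theorem 4.3

Write $X=\mu_I+Z$, with $I$ uniform on $\{1,\dots,K\}$ and $Z\sim\mathcal N(0,I_d)$. We repeatedly use Bessel's inequality,

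$$
|\mathbb E[Zf(Z)]|^2\le\mathbb Ef(Z)^2.\tag{8}
$$

Goldfeld et al. (2020, Corollary 1) show that a unit-variance Gaussian channel whose inputs have diameter $2R$ has $\chi^2$ mutual information at most $e^{4R^2}$. Bessel's inequality for the coordinates of $S$ therefore gives

$$
\operatorname{tr}J\le\mathbb E\,\chi^2\big(\mathrm{Law}(X\mid Y)\,\|\,q_0\big)\le e^{4R^2}.\tag{9}
$$

In Steps 1–4, $K$ and $R$ are fixed and $d\to\infty$.

**Step 1: Reduction to labeled scores.** Let $S^\circ=\sqrt K\,e_I\otimes Z$, which has identity covariance. The score with respect to the means, multiplied by $\sqrt K$, is $S'=\mathbb E[S^\circ\mid X]$.

Under the separation assumption, the index $\hat I$ of the nearest mean differs from $I$ with probability at most $Kd^{-4}$. Also $|X-\mu_{\hat I}|\le|Z|$. Comparing $S'$ with the predictor $\sqrt K\,e_{\hat I}\otimes(X-\mu_{\hat I})$ gives

$$
\mathbb E|S^\circ-S'|^2\le4K\,\mathbb E\big[|Z|^2\mathbf 1_{\hat I\ne I}\big]\le4K^{3/2}(d+1)d^{-2}\to0 .
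$$

Let $\Sigma=\operatorname{Cov}S'\preceq I_D$. Rotating coordinates does not change $\Lambda_\beta$, so we may take $S=\Sigma^{-1/2}S'$. Then

$$
\mathbb E|S-S'|^2=\operatorname{tr}(I_D-\Sigma^{1/2})^2\le\operatorname{tr}(I_D-\Sigma)=\mathbb E|S^\circ-S'|^2 .
$$

Define

$$
H=\sup\mathbb E\big\langle\sqrt K\,e_{I'}\otimes Z',\ \mathbb E[S^\circ\mid Y]\big\rangle ,
$$

where the supremum is over couplings of $Y$ with a copy $(I',Z')$ of $(I,Z)$. Every coupling of $Y$ with a copy of $X$ extends to one of these. By Cauchy–Schwarz, $\sup_{V\in\mathcal V}\mathbb E\langle S,V\rangle=H+o(\sqrt d)$. Since $\mathbb E|V|^2\le e^{4R^2}$ by (9),

$$
D-\Lambda_1=2H+o(\sqrt d),\tag{10}
$$

uniformly over the allowed means and releases. For $K=1$, we have $S=S^\circ$ exactly.

**Step 2: The construction.** Take $t\in(0,R^2)$ if $K\ge2$, and $t=R^2$ if $K=1$. Use PF-LDM's release with

$$
\sigma^2=d/t,\qquad \mu_j=\sigma\sqrt{R^2-t}\,e_j,\qquad C_z=R\sigma .
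$$

The separation assumption holds for large $d$. Since $|X|/\sigma\to R$ in probability, the clipping factor tends to one.

Split each vector into its first $K$ coordinates and the rest, indicated by superscripts $(1)$ and $(2)$. With a fresh $\xi\sim\mathcal N(0,I_d)$, set

$$
I'=\arg\max_{j\le K}Y_j,\qquad Z'=\Big(\xi^{(1)},\ |\xi^{(2)}|\,\frac{Y^{(2)}}{|Y^{(2)}|}\Big).
$$

The law of $Y$ is invariant under permutations of the first block and rotations of the second. Hence $(I',Z')$ has the required law. It is independent of $(I,Z)$ given $Y$, so $H\ge K\,\mathbb E[\mathbf 1_{I'=I}\langle Z',Z\rangle]$.

The norms of $\xi^{(2)}$, $Z^{(2)}$ and $Y^{(2)}$, divided by $\sqrt d$, tend to one. These ratios and their reciprocals have bounded moments of each fixed order for large $d$. Therefore, in $L^1$,

$$
\frac{\langle Z',Z\rangle}{\sqrt d}=\sqrt t+\frac{\langle G^{(2)},Z^{(2)}\rangle}{|Z^{(2)}|}+o(1).
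$$

The middle term is standard normal and independent of $(I,I')$. Moreover, $Y^{(1)}$ converges to $\sqrt{R^2-t}\,e_I+G^{(1)}$. A Gaussian change of measure evaluates the limit of $K\,\mathbb P(I'=I)$ and gives

$$
\liminf_{d\to\infty}\frac H{\sqrt d}\ge\sqrt t\ \mathbb E\max_{j\le K}\exp\Big(\sqrt{R^2-t}\,G_j-\frac{R^2-t}2\Big).\tag{11}
$$

**Step 3: Decomposing an arbitrary release.** Let $\gamma$ be standard Gaussian measure on the output space. Put $\kappa_z(y)=e^{\langle y,z\rangle-|z|^2/2}$, so that $\gamma(\kappa_z^p)=e^{p(p-1)|z|^2/2}$ for real $p$. With $\psi_j=\psi(\mu_j+Z)$, define

$$
L=\frac{dr_0}{d\gamma}=\frac1K\sum_j\mathbb E_Z\kappa_{\psi_j},\qquad U_j=\mathbb E_Z[Z\kappa_{\psi_j}].
$$

By Bayes' rule, $H=\sup\mathbb E[\langle Z',U_{I'}(Y)\rangle/L(Y)]$.

Fix $\varepsilon\in(0,1)$. Let $E$ be the span of the eigenvectors of $\sum_j\mathbb E\psi_j\psi_j^\top$ with eigenvalues above $\varepsilon^2$. Then $\dim E\le KR^2/\varepsilon^2$. Write $\psi_j=\psi_j^E+\psi_j^\perp$, and split $y=y^E+y^\perp$ in the same way. Round $\psi_j^E$ to a point $\psi_j^\varepsilon$ of a minimal $\varepsilon$-net of the radius-$R$ ball in $E$. Then $U_j=U_{j,0}+U_{j,1}+U_{j,2}$, where

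$$
U_{j,0}=\mathbb E_Z[Z\kappa_{\psi_j^\varepsilon}],\qquad
U_{j,1}=\mathbb E_Z\big[Z(\kappa_{\psi_j^E}-\kappa_{\psi_j^\varepsilon})\big],\qquad
U_{j,2}=\mathbb E_Z\big[Z\kappa_{\psi_j^E}(\kappa_{\psi_j^\perp}-1)\big].
$$

By (8), each piece has $L^4(\gamma)$ norm at most a constant $C_R$. By Jensen's inequality, $\gamma(L^{-2})\le e^{3R^2}$. Thus each $|U_{j,i}|/L$ has bounded $L^2(r_0)$ norm.

All the $U_{j,0}$ take values in the span of the vectors $\mathbb E[Z\mathbf 1\{\psi_j^\varepsilon=z\}]$, where $j\le K$ and $z$ ranges over the net. This span has dimension bounded in terms of $K$, $R$ and $\varepsilon$. The projection of $Z'$ onto it therefore has bounded $L^2$ norm, so these pieces contribute $O_{K,R,\varepsilon}(1)$ to $H$.

For $z,z'$ in the radius-$R$ ball with $|z-z'|\le\varepsilon$,

$$
\gamma\big((\kappa_z-\kappa_{z'})^2\big)=e^{|z|^2}+e^{|z'|^2}-2e^{\langle z,z'\rangle}\le C_R\varepsilon .
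$$

By (8), $\gamma(|U_{j,1}|)\le C_R\sqrt\varepsilon$. Finally, $\mathbb E(|Z'|-\sqrt d)^2\le2$, so replacing $|Z'|$ by $\sqrt d$ costs $O_{K,R}(1)$. Altogether,

$$
H\le\sqrt d\,\Big[\gamma\big(\max_j|U_{j,2}|\big)+C_RK\sqrt\varepsilon\Big]+O_{K,R,\varepsilon}(1).\tag{12}
$$

**Step 4: Bounding the remaining piece.** For a unit vector $z\perp E$, we have $\mathbb E\langle z,\psi_j\rangle^4\le R^2\varepsilon^2$. By (8) and Cauchy–Schwarz,

$$
|\partial_zU_{j,2}|^2\le\mathbb E_Z\big[\langle z,\psi_j\rangle^2\kappa_{\psi_j}^2\big]\le R\varepsilon\,\big(\mathbb E_Z\kappa_{\psi_j}^4\big)^{1/2}.
$$

The right side does not depend on $z$, so it bounds the squared gradient of $|U_{j,2}|$ in $y^\perp$. The Gaussian Poincaré inequality, applied with $y^E$ fixed, gives

$$
\mathbb E_\gamma\operatorname{Var}\big(|U_{j,2}|\ \big|\ y^E\big)\le R\varepsilon e^{3R^2}.
$$

By (8) again, the conditional second moment of $|U_{j,2}|$ is at most

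$$
s_j^2:=\mathbb E_Z\big[\kappa_{\psi_j^E}^2\,(e^{|\psi_j^\perp|^2}-1)\big].
$$

Hence $\gamma(\max_j|U_{j,2}|)\le\gamma(\max_js_j)+C_RK\sqrt\varepsilon$.

For $p>2$, Minkowski's inequality and $|\psi_j^E|^2+|\psi_j^\perp|^2\le R^2$ give

$$
\|s_j\|_{L^p(\gamma)}^2\le\sup_{x\ge0}e^{(p-1)(R^2-x)}(e^x-1)\le\frac{e^{(p-1)R^2}}{e(p-2)},
$$

where the last step uses $e^x-1\le xe^x$. Now use $\gamma(\max_js_j)\le K^{1/p}\max_j\|s_j\|_{L^p(\gamma)}$ in (12). All the bounds are uniform over means and releases. Letting $d\to\infty$ and then $\varepsilon\downarrow0$ yields

$$
\limsup_{d\to\infty}\ \sup_{\mu,\psi}\frac H{\sqrt d}\le\frac{K^{1/p}\,e^{(p-1)R^2/2}}{\sqrt{e(p-2)}}.\tag{13}
$$

**Step 5: Proof of (b).** Take $p=\sqrt{2\log K}/R$. As $K\to\infty$, the right side of (13) is

$$
(1+o(1))\,(ep)^{-1/2}\exp\big(R\sqrt{2\log K}-R^2/2\big).
$$

In (11), take $t=1/p$. Apply Jensen's inequality and the standard estimate $\mathbb E\max_{j\le K}G_j=\sqrt{2\log K}-o(1)$. Since

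$$
\sqrt{R^2-t}\,\sqrt{2\log K}=R\sqrt{2\log K}-\tfrac12+o(1),
$$

the lower bound has the same asymptotic value. Equation (10) proves (b). This choice of $t$ gives $|\mu_j|^2=(pR^2-1)d$ and $C_z^2=pR^2d$, as stated.

**Step 6: Proof of (a).** For $K=1$, we have $S=Z$. The variational inequality for KL, applied to linear functions, gives $|\mathbb E_\nu Z|^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I_d))$ for every law $\nu$. Apply this to the posterior of $Z$. It shows that $\operatorname{tr}J$ is at most twice the mutual information of $Z$ and $Y$. Consequently,

$$
\operatorname{tr}J\le2\,\mathbb E\,\mathrm{KL}\big(Q(\cdot\mid X)\|\gamma\big)\le R^2 .
$$

Suppose $w<\infty$. For $V\in\mathcal V$, write $\mathbb E\langle V,J^{-1}V\rangle=x^2d$. Then $0\le x\le1$, and Cauchy–Schwarz gives $\mathbb E\langle S,V\rangle\le Rx\sqrt d$. Therefore

$$
d-F(V)\le2\beta Rx\sqrt d-\beta(1-\beta)x^2d=\beta R\sqrt d\,(2x-x^2/w).
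$$

Conversely, Step 2 supplies a response $V$ with $\mathbb E\langle S,V\rangle=(1+o(1))R\sqrt d$. For that release, $J$ is a nonzero multiple of the identity by symmetry. For every $x\in[0,1]$, the response $xV$ lies in $\mathcal V$ and satisfies

$$
d-F(xV)\ge2\beta x(1+o(1))R\sqrt d-R^2-\beta(1-\beta)x^2d .
$$

Since $\beta\to1$, the two bounds match, and the maximum is at $x=\min\{w,1\}$.

For $w=\infty$, the same construction applies with $x=1$. The upper bound is then $d-F(V)\le2\sqrt{d\operatorname{tr}J}\le2R\sqrt d$. ∎
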